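# Policy Iteration Computes Hitting Probabilities of Random Imprecise Markov Chains in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower and upper hitting probabilities of an imprecise Markov chain can be computed by undiscounted policy iteration. This method takes exponentially many iterations in the worst case, yet on random instances it stops after a handful. We prove that its iteration count is controlled by the upper expected hitting times of large sets, and depends only polylogarithmically on the absorption time. We then show that, on a sparse random graph, no admissible transition matrix keeps the chain away from a large set for long. It follows that on almost every regular digraph with $N$ states, *all* credal sets that are bounded below on the edges are solved to accuracy $\delta$ in $(\log(N/\delta))^{O(1)}$ iterations. On the random instances of Sangalli et al., with any mean degree $\lambda\ge(\log\log N)^2$, the exact solution is found in $(\log N)^{O(1)}$ iterations. Finally, $\varepsilon$-contaminated instances of intermediate density need $\Omega(\sqrt{\log N})$ iterations. This proves the nonmonotone dependence on density that was observed numerically.

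## 1. Introduction

An imprecise Markov chain describes a process whose transition probabilities are only known to lie in given credal sets. Its lower and upper hitting probabilities are the tightest bounds on the probability of ever reaching a target [3]. Sangalli, Reubsaet, Quaeghebeur and Krak [1], following Krak's method for hitting times [2], compute them by alternating a linear solve with a greedy choice of extreme point. This is Howard's policy iteration [4] for an undiscounted reachability problem.

The iteration bound in [1] is the number of extreme points, which is typically exponential in the number $N$ of states. In the experiments of [1], on random graphs with one target and one absorbing state, no run took more than nine iterations. Moreover, under $\varepsilon$-contamination the average count first rose and then fell as the mean degree grew. Sangalli et al. ask for a formal justification of this pattern, and for a way to recognise credal sets that force slow convergence.

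Existing theory does not account for these observations. Policy iteration is exponential in the worst case [5], even for reachability [6]. The positive results are polynomial in $N$ and in a horizon, namely the discount horizon [7, 8] or the return time to a fixed state [9]. The smoothed bounds of [10] are also polynomial, and concern a modified iteration on deterministic games. Comparison with value iteration gives accuracy $\delta$ after $O(H\log(1/\delta))$ iterations, where $H$ is the upper expected absorption time. With two terminal states, however, $H$ is at least of order $N$ even for the simple random walk on a regular digraph.

We make three contributions.

1. We replace the horizon by the time needed to hit *large sets* (Theorem 3.1). This bound is deterministic and holds for credal sets of any shape.
2. We deduce polylogarithmic bounds for worst-case credal sets on random regular digraphs (Theorem 4.3), and for both random models of [1] (Theorem 5.1).
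3. We prove a lower bound of order $\sqrt{\log N}$ at intermediate densities (Theorem 5.2).

To our knowledge, these are the first subpolynomial iteration bounds for undiscounted reachability on sparse random graphs.

Several ingredients have precedents. Hitting times of large sets characterise mixing [11], and walks with a controlled $\varepsilon$-fraction of steps were introduced in [12]. The phase count in Theorem 3.1 follows Radzik's analysis of Newton's method [13]. Proposition 4.2 uses the peeling of sparse graphs along long paths [14], and Lemma 5.4 is an isolation argument in the spirit of [15, 10]. The lower bound develops the "propagation of information" example in [1, Section 6].

Section 2 fixes the setting, and Section 3 proves the general bound. Section 4 treats arbitrary credal sets on sparse graphs. Section 5 analyses the random instances of [1], and Section 6 lists what remains open. Auxiliary proofs are in the appendix.

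## 2. Preliminaries

### 2.1. Imprecise Markov Chains and Hitting Probabilities

Let $\mathcal X$ have $N$ states. Let $\mathcal T$ be a nonempty, compact and convex set of transition matrices with separately specified rows $\mathcal T_x$, and put $[\overline Tf](x)=\max_{T\in\mathcal T}[Tf](x)$. Fix disjoint sets $A$ and $Z$ of *terminal* states, and let $\mathcal Y=\mathcal X\setminus(A\cup Z)$.

We assume that every $T\in\mathcal T$ reaches a terminal state almost surely. This covers the situation of [1, Proposition 3.15], in which the set $Z$ of states that cannot reach $A$ is the same for all $T$. Relations involving a transition matrix are always meant on $\mathcal Y$.

Let $p^T(x)$ be the probability of hitting $A$ before $Z$, and let $t^T(x)$ be the expected time to reach a terminal state. Then $p^T=Tp^T$ and $t^T=1+Tt^T$, and both functions are continuous in $T$. Put
$$\overline p=\sup_{T\in\mathcal T}p^T,\qquad H=\max_{T,x}t^T(x)<\infty .$$
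The *graph* of $\mathcal T$ has an edge $(x,y)$ if $x\in\mathcal Y$ and $T(x,y)>0$ for some $T$. We write $E_x$ for the set of successors of $x$.

**Lemma 2.1.** *Let $T\in\mathcal T$, $S\subseteq\mathcal Y$ and $F\ge0$, and let $\sigma$ be the hitting time of $S\cup A\cup Z$. If $f\ge0$ on $S\cup A\cup Z$ and $f\ge Tf-F$, then $f(x)\ge-F\,\mathbb E^T_x[\sigma]$ for all $x$.*

*Proof.* The process $f(X_n)-Fn$ is a supermartingale up to time $\sigma$. Apply optional stopping. ∎

We also need the problem in which every step costs $F$. The following standard facts are proved in the appendix.

**Lemma 2.2.** *For $F\ge0$, let $w_F=\sup_T(p^T-Ft^T)$. One matrix $T^F\in\mathcal T$ attains this supremum at all states. The function $w_F$ is the unique solution of $w=\overline Tw-F$ that equals $1$ on $A$ and $0$ on $Z$. With $t_F=t^{T^F}$, we have*
$$(F-F')\,t_F\le w_{F'}-w_F\le(F-F')\,t_{F'}\qquad\text{for }F'<F.\tag{1}$$

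### 2.2. The Iterative Algorithms

The upper algorithm of [1] starts from some $T_1\in\mathcal T$. It computes $p_n=p^{T_n}$ and chooses an extreme point $T_{n+1}$ with $T_{n+1}p_n=\overline Tp_n$. We allow any tie-breaking rule. The increment $\Delta=p_{n+1}-p_n$ satisfies
$$\Delta-T_{n+1}\Delta=\overline Tp_n-p_n\ge0,\tag{2}$$
so $(p_n)$ is nondecreasing by Lemma 2.1. The *number of iterations* is $I=\min\{n:p_n=\overline p\}$.

The lower algorithm is the upper algorithm applied to $1-p^T$. All results and proofs below apply to it after exchanging the values $0$ and $1$ at the terminal states.

### 2.3. Hitting Times of Large Sets

**Definition 2.3.** Let $\mu$ be a probability mass function on $\mathcal Y$. For $\eta\in(0,1]$, let $\tau(\eta)$ be the least number $\tau\ge1$ with the following property: whenever $\mu(S)\ge\eta$, the expected hitting time of $S\cup A\cup Z$ is at most $\tau$, from every state and under every $T\in\mathcal T$.

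Clearly $\tau(\eta)\le H$. We will see that $\tau(\eta)$ can be exponentially smaller.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the statement at hand. *With high probability* (whp) means with probability tending to one as $N\to\infty$.

## 3. A Bound on the Number of Iterations

This section proves the deterministic result on which both upper bounds rest.

**Theorem 3.1.** *Fix any $\mu$ and any $\delta\in(0,1)$, and put*
$$\Lambda=\lceil\log_2(32H/\delta)\rceil,\qquad m=\lceil2\tau(1/2)\rceil\Lambda+1,\qquad\tau_*=\tau\big(1/(2m)\big).$$
*For every $T_1\in\mathcal T$, we have $p_n\ge\overline p-\delta$ as soon as $n\ge C\,m\,\tau_*\Lambda^2$, where $C$ is an absolute constant.*

Value iteration raises $p_n-w_F$ only additively. The next lemma shows that solving the linear system raises it multiplicatively. The theorem is proved afterwards.

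**Lemma 3.2.** *Let $\delta/(2H)\le F\le1$, $0\le\rho_0\le F/2$ and $B=1/(16\tau_*)$. If $\mu(p_k\ge w_F+\rho_0t_F)\ge1/2$, then everywhere*
$$p_{k+m}\ge w_F+\min\Big\{\frac F2,\ (1+B)\rho_0+\frac F{8H}\Big\}\,t_F .$$

*Proof.* Write $u_j=p_{k+j}-w_F$ and $\Delta_j=u_{j+1}-u_j$. These functions vanish on the terminal states. Let $\rho\ge\rho_0$ be the largest number in $[0,F/2]$ for which $S=\{x\in\mathcal Y:u_0(x)\ge\rho t_F(x)\}$ has $\mu(S)\ge1/2$.

For $j=0,\dots,m-1$ in turn, let $\beta_j$ be the largest $\beta\in[0,B-\sum_{i<j}\beta_i]$ such that
$$\mu(\Delta_j\ge\beta u_{j+1})\ge1/(2m).$$
The value $\beta=0$ is always admissible.

*Step 1: the shape of an increment.* Let $T=T_{k+j+1}$. Since $w_F\ge Tw_F-F$, we have $Tu_{j+1}\ge u_{j+1}-F$. By (2), the function $f=\Delta_j-\beta_ju_{j+1}$ therefore satisfies $f\ge Tf-\beta_jF$. It is nonnegative on a set of measure at least $1/(2m)$, so Lemma 2.1 gives
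$$\Delta_j\ge\beta_ju_{j+1}-\beta_jF\tau_*.\tag{3}$$
As $T$ is greedy, $p_{k+j+1}=Tp_{k+j}+T\Delta_j\ge T^Fp_{k+j}+T\Delta_j$. Subtracting $w_F=T^Fw_F-F$ and using (3) yields
$$(1-\beta_j)u_{j+1}\ge T^Fu_j+F-2\beta_jF\tau_*.\tag{4}$$
Put $\Pi_j=\prod_{i<j}(1-\beta_i)\in[15/16,1]$ and $\tilde u_j=\Pi_ju_j$. Inequalities (3) and (4) imply, respectively,
$$\tilde u_j\ge u_0-F/16,\qquad\tilde u_{j+1}\ge T^F\tilde u_j+3F/4 .$$

*Step 2: from half of the states to all of them.* Let $g_j=\rho t_F-\tilde u_j$. Since $t_F=1+T^Ft_F$ and $\rho\le F/2$, we have
$$g_{j+1}\le T^Fg_j-F/4 .$$
Also $g_j\le F/16$ on $S\cup A\cup Z$, and $g_0=p^{T^F}-(F-\rho)t_F-p_k\le1$.

Hence $h_j=(g_j-F/16)^+$ vanishes on $S\cup A\cup Z$ and satisfies $h_{j+1}\le T^Fh_j$ and $h_0\le1$. So $h_{m-1}$ is at most the probability that $T^F$ avoids $S\cup A\cup Z$ for $m-1$ steps. By Markov's inequality and the Markov property, this probability is at most $2^{-\Lambda}\le F/16$. Thus $g_{m-1}\le F/8$, and $g_m\le-F/8$ on $\mathcal Y$. In other words,
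$$\Pi_mu_m\ge\rho t_F+F/8\qquad\text{on }\mathcal Y.\tag{5}$$
If $\rho=F/2$, this finishes the proof.

*Step 3: the $\beta_j$ add up to $B$.* Let $\rho<F/2$, so that $\mu(u_0>\rho t_F)<1/2$ by maximality. Suppose that $\sum_j\beta_j<B$. Maximality of each $\beta_j$ then gives
$$\mu(\tilde u_{j+1}>\tilde u_j)=\mu(\Delta_j>\beta_ju_{j+1})<1/(2m).$$
These $m+1$ exceptional sets have total measure less than one. Some $x\in\mathcal Y$ therefore has $\tilde u_m(x)\le u_0(x)\le\rho t_F(x)$, contradicting (5).

Hence $\sum_j\beta_j=B$ and $\Pi_m\le1/(1+B)$. The claim follows from (5) and $t_F\le H$. ∎

*Proof of Theorem 3.1.* We divide the run into phases. A phase has a parameter $F$ and starts at an index $k$ with $\mu(p_k\ge w_F)\ge1/2$. The first phase has $k=1$ and $F=1$, which is allowed because $w_1\le0$ on $\mathcal Y$.

Applying Lemma 3.2 a total of $O(\tau_*\Lambda)$ times, starting with $\rho_0=0$, we reach an iterate $p$ with
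$$p\ge w_F+(F/2)\,t_F .$$
If $F\le\delta/H$ we stop, because then $p\ge w_F\ge\overline p-\delta$. Otherwise, the next phase uses the smallest $F'\in[3F/4,F]$ with $\mu(p\ge w_{F'})\ge1/2$.

If $F'>3F/4$, then minimality and continuity give $\mu(p\le w_{F'})>1/2$. On that set, (1) yields
$$(F/2)\,t_F\le w_{F'}-w_F\le(F/4)\,t_{F'} .$$
By (1) we also have $t_{F'}\ge t_F$ everywhere. So the quantity $\sum_x\mu(x)\log_2t_F(x)\in[0,\log_2H]$ never decreases, and it gains at least $1/2$ whenever $F'>3F/4$. In every other phase, $F$ is multiplied by $3/4$. There are thus $O(\Lambda)$ phases, each of $O(m\tau_*\Lambda)$ iterations. ∎

**Example 3.3.** If $\mu$ is concentrated on one state, then $\tau(\eta)=\tau$ is constant and the bound is $O(\tau^2\Lambda^3)$. This is a reachability counterpart of the renewal-state condition in [9]. The slow instance of [1, Example 5.3] has $\tau=1$ and gains one bit per iteration, so the dependence on $\Lambda$ cannot be removed.

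## 4. Arbitrary Credal Sets on Sparse Graphs

To bound $\tau(\eta)$, we must show that no matrix in $\mathcal T$ traps the chain in a small set. We give a combinatorial criterion and then apply it to random regular graphs.

### 4.1. Leaving Small Sets

Fix $\theta\in(0,1)$ and put
$$L=\log\log N,\qquad R=2+\lceil4L/\log(1/\theta)\rceil,\qquad t_*=\lceil\log^3N\rceil .$$
Call $x\in\mathcal Y$ *diffuse* if $T(x,y)\le\theta$ for all $T\in\mathcal T$ and all $y$. For $U\subseteq\mathcal Y$, let $e(U)$ count the edges with both ends in $U$, and let $b(U)$ count the diffuse states in $U$.

**Definition 4.1.** A set $W\subseteq\mathcal Y$ is *thin* if

- (a) every walk through $\lceil\log N\rceil$ states of $W$, repetitions allowed, contains a diffuse state;
- (b) $e(U)\le|U|+b(U)/(10R)$ for every $U\subseteq W$.

**Proposition 4.2.** *Let $N$ be large in terms of $\theta$, and let $W$ be thin. Under every $T\in\mathcal T$, and from every state of $W$, the chain leaves $W$ within $2t_*$ steps with probability at least $1/2$.*

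*Proof.* View the graph on $W$ as an undirected multigraph. We dismantle it so that each edge is either *cut* or *owned* by one of its ends, and each vertex owns at most one edge.

A vertex of degree at most one is deleted, and owns its remaining edge if it has one. A component that is a cycle is deleted, and each of its vertices owns the next edge around the cycle.

If neither move is possible, take a component. It has minimum degree at least two, and $k\ge1$ more edges than vertices. It therefore has at most $2k$ vertices of degree at least three, joined by at most $3k$ paths whose interior vertices have degree two. By (b), it contains at least $10Rk$ diffuse vertices, so one of these paths has at least $2R$ diffuse interior vertices.

Cut an edge of that path, leaving at least $R$ diffuse interior vertices on each side. We call the two resulting sequences of interior vertices *arms*. Delete both arms, letting each of their vertices own the edge that leads away from the cut. Distinct arms are disjoint, and each vertex meets at most one cut edge.

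Now restore the directions. An uncut edge is *up* if its tail owns it, and *down* otherwise. An up edge is determined by its tail and a down edge by its head, and no up edge can follow a down edge. A walk without cut edges therefore goes up and then down.

From a given state there are at most $(t_*+1)N$ such walks of length $t_*$, since each is determined by its endpoint and its number of up steps. By (a), their total probability is at most
$$(t_*+1)N\theta^{\lfloor t_*/\lceil\log N\rceil\rfloor}=o(1).$$

Next consider the part of a walk between two consecutive crossings of cut edges. Its up part starts at the first vertex of an arm and follows that arm. So does its down part, when read backwards. We claim that one of the two parts traverses its whole arm. Otherwise the turning vertex lies on both arms, so the arms coincide. The walk then uses one directed edge in both directions, namely the first edge of the arm or the cut edge itself. This is impossible.

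At any time, the current state determines at most one traversal of an arm, and that traversal has probability at most $\theta^{R-1}$. Hence two crossings occur within $2t_*$ steps with probability at most $2t_*\theta^{R-1}=o(1)$. If there is at most one crossing, then the first or the last $t_*$ steps contain none. The chain thus stays in $W$ for $2t_*$ steps with probability $o(1)$. ∎

We use this as follows. Suppose that $W$ is thin and that, from each state of $\mathcal Y\setminus W$, every $T$ hits $S\cup A\cup Z$ within $j$ steps with probability at least $\pi$. Then, from every state, the expected hitting time of $S\cup A\cup Z$ is at most
$$2(2t_*+j)/\pi .\tag{6}$$

### 4.2. Random Regular Graphs

**Theorem 4.3.** *Fix $d\ge3$ and $\nu\in(0,1/2]$. Let $\sigma_1,\dots,\sigma_d$ be independent uniform permutations of $\mathcal X$, and let $E_x=\{\sigma_1(x),\dots,\sigma_d(x)\}$. Whp, the following holds simultaneously for all terminal sets with $A\ne\emptyset$, and for all $\mathcal T$ whose rows at $x\in\mathcal Y$ are supported on $E_x$ and are at least $\nu$ there. For every $T_1$ and every $\delta\in(0,1)$,*
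$$p_n\ge\overline p-\delta\qquad\text{for all }n\ge(\log(N/\delta))^C .$$

*Proof.* Take $\theta=1-\nu$ and $\alpha=(e2^{d+1})^{-10R}=(\log N)^{-O(1)}$. Count edges with multiplicity. The probability that some set of $s$ states spans more than $(1+1/(10R))s$ edges is at most
$$(eN/s)^s\,2^{ds}\,(s/N)^{s+s/(10R)}=\big[e2^d(s/N)^{1/(10R)}\big]^s .$$
The bracket is at most $1/2$ for $s\le\alpha N$, and is $o(1)$ for $s\le\sqrt N$. So whp no such set has at most $\alpha N$ states. Taking $s\le2$ shows that every state has two distinct successors, and hence is diffuse. Every subset of $\mathcal Y$ with at most $\alpha N$ states is therefore thin.

Friedman's theorem [16] states that, for two independent uniform permutation matrices, $Q_1+Q_1^\top+Q_2+Q_2^\top$ whp has norm at most $2\sqrt3+o(1)$ on mean-zero vectors. Let $P_i$ be the matrix of $\sigma_i$, and apply the theorem to $P_1^\top P_2$ and $P_1^\top P_3$. For mean-zero $f$ we obtain
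$$\|(P_1+P_2+P_3)f\|_2^2\le(5+2\sqrt3+o(1))\|f\|_2^2 .$$
As $5+2\sqrt3<9$, the matrix $P=d^{-1}\sum_iP_i$ has norm at most some constant $\gamma<1$ on such vectors.

Let $\mu$ be uniform on $\mathcal Y$, and suppose that $S'=S\cup A\cup Z$ has at least $\eta N$ states. This holds if $\mu(S)\ge\eta$. By Chebyshev's inequality, $P^j\mathbb 1_{S'}$ vanishes on at most $\gamma^{2j}N/\eta$ states. For $j=\lceil C\log(1/(\alpha\eta))\rceil$, those in $\mathcal Y$ form a thin set. From any other state, $S'$ is hit within $j$ steps with probability at least $\nu^j$.

By (6), $\tau(\eta)\le((\log N)/\eta)^C$. Taking $S=\emptyset$ and $\eta=1/N$ shows that absorption is certain and that $H\le N^C$. Now apply Theorem 3.1. ∎

The credal sets may be chosen after seeing the graph and may have infinitely many extreme points. In particular, the theorem covers every reachability MDP on this graph whose actions give probability at least $\nu$ to each edge.

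## 5. Randomly Generated Credal Sets

We now turn to the instances used in the experiments of [1].

### 5.1. Description of the Model

After relabelling, the construction in [1, Section 6.1] is as follows. We have $\mathcal X=\{1,\dots,N\}$, $A=\{1\}$ and $Z=\{N\}$. Each $x\in\mathcal Y$ has a *tree edge* to a uniformly chosen state of $\{1,\dots,x-1\}$. It also has an *extra edge* to each $y\in\mathcal X$, independently with probability $r=(\lambda-1)/(N-1)$.

Put $n_x=|E_x|$. There are two uncertainty models, both with independent rows.

- **(C)** For fixed $\varepsilon\in(0,1)$, $\mathcal T_x=\{(1-\varepsilon)q_x+\varepsilon s: s\text{ a distribution on }E_x\}$, where $q_x$ is uniform on the simplex over $E_x$.
- **(P)** $\mathcal T_x$ is the convex hull of $n_x$ independent uniform points of that simplex. In this model, read $\varepsilon=0$ in the formulas below.

### 5.2. The Upper Bound

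**Theorem 5.1.** *In both models, if $(\log\log N)^2\le\lambda\le N$, then whp $I\le(\log N)^C$ for every starting matrix.*

We need two lemmas, whose proofs are in the appendix. Put
$$\theta=\tfrac{1+\varepsilon}2,\qquad\alpha=\lambda^{-1-20R},\qquad D=\lceil\log^4N\rceil,\qquad\ell_x(S)=\min_{T\in\mathcal T}\sum_{y\in S}T(x,y).$$

**Lemma 5.3.** *There are constants $c_1,c>0$ such that, for each fixed $k_0$, the following hold whp.*

1. *Every $W\subseteq\mathcal Y$ with $|W|\le\alpha N$ is thin.*
2. *If $|S|=aN$ with $(\log N)^{-k_0}\le a\le1/L$, then at least $c_1\min\{1,\lambda a\}N$ states $x\in\mathcal Y$ have $\ell_x(S)\ge c\max\{a,1/\lambda\}^2$.*
3. *If $\alpha N\le|W|\le(1-c_1)N$, then fewer than $\lambda^{-1/4}|W|$ states $x\in\mathcal Y$ have $\ell_x(\mathcal X\setminus W)<c$.*
4. *Every $T\in\mathcal T$ is at least $N^{-6}$ on every edge. After deleting the outgoing edges of any one state, all finite distances in the graph are at most $D$.*

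Say that $y\in\mathcal Y$ *cuts off* $z$ if every path from $z$ to a terminal state contains $y$. In that case $\overline p(z)=\overline p(y)$. Write $\operatorname{osc}_yf=\max_{E_y}f-\min_{E_y}f$.

**Lemma 5.4.** *Let $M=4N^{6D+5}$ and $\delta=\exp(-\log^{10}N)$. The following hold whp.*

1. *If $y\in\mathcal Y$ does not cut off $z$, then $\operatorname{osc}_y\overline p\le M|\overline p(y)-\overline p(z)|$.*
2. *Distinct values of $\overline p$ differ by more than $\delta$.*
3. *Each extreme point $q$ of $\mathcal T_x$ has either $q\cdot\overline p=\overline p(x)$ or $q\cdot\overline p<\overline p(x)-\delta$.*

*Proof of Theorem 5.1.* Let $\mu$ be uniform on $\mathcal Y$. Take $(\log N)^{-k_0}\le\eta\le1/\log N$ and a set $S$ with $\mu(S)\ge\eta$. Then $S_0=S\cup\{1,N\}$ has at least $\eta N$ states.

Starting from $S_0$, apply Lemma 5.3(2) repeatedly, each time to the set just obtained. While the density is below $1/\lambda$, each application multiplies it by at least $\sqrt\lambda$, and the transition into the previous set has probability at least $\lambda^{-3}$. The number $j$ of these applications satisfies $\lambda^j\le\eta^{-2}$.

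Apply the lemma once more, to a subset of $\lceil N\max\{\eta,1/\lambda\}\rceil$ states. This gives a set $S'$ of at least $c_1N$ states from which every $T$ hits $S_0$ within $j+1$ steps with probability at least $c\eta^8$.

Next put $W_0=\mathcal X\setminus S'$ and $W_{i+1}=\{x\in\mathcal Y:\ell_x(\mathcal X\setminus W_i)<c\}$. By Lemma 5.3(3), $|W_i|\le\alpha N$ for some $i\le4+80R$, so $W_i\cap\mathcal Y$ is thin. From $\mathcal Y\setminus W_i$, every $T$ hits $S'\cup\{1,N\}$ within $i$ steps with probability at least $c^i\ge(\log N)^{-C}$. By (6),
$$\tau(\eta)\le(\log N)^C\eta^{-8},$$
where $C$ does not depend on $k_0$.

Lemma 5.3(4) gives $H\le DN^{6D}$. With $\delta$ as in Lemma 5.4, the quantities $\Lambda$ and $m$ of Theorem 3.1 are therefore polylogarithmic, using $\tau(1/2)\le\tau(1/\log N)$. For a suitable $k_0$, so is $\tau_*$. Hence $p_n\ge\overline p-\delta$ for some $n\le(\log N)^C$. It follows that
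$$T_{n+1}\overline p\ge T_{n+1}p_n=\overline Tp_n\ge\overline p-\delta .$$
By Lemma 5.4(3), $T_{n+1}\overline p=\overline p$, and so $p_{n+1}=\overline p$. ∎

### 5.3. The Lower Bound and the Role of Density

**Theorem 5.2.** *In model (C), start from the matrix with rows $q_x$, or from the centre of $\mathcal T$, where $s$ is uniform. If $(\log\log N)^2\le\lambda\le\sqrt{\log N}$, then whp $I\ge c\sqrt{\log N}$.*

For $\lambda=1$ the set $\mathcal T$ is a singleton, so $I=1$. For $\lambda=N$ we have $I\le2$, as noted in [1]. The mean iteration count is therefore nonmonotone in $\lambda$ for large $N$, and its maximum is unbounded. In the range of Theorem 5.2, the two theorems give $I=(\log N)^{\Theta(1)}$.

The proof finds a small subgraph in which one wrong choice causes the next. Put $O=\{2,\dots,\lfloor N/2\rfloor\}$ and $\omega=(1-\varepsilon)/10$. The *core* is the set of states reachable from $O\cup\{1,N\}$. The next lemma is proved in the appendix.

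**Lemma 5.5.** *Under the assumptions of Theorem 5.2, the following hold.*

1. *Almost surely, $(p_n)$ does not depend on tie-breaking, and $\overline p(a)\ne\overline p(b)$ implies $p_n(a)\ne p_n(b)$ for all $n$.*
2. *Whp, there are an increasing affine map $\psi$ and sets $V_0,V_1\subseteq O$, each with at least $cN/\log^{10}N$ states, such that $\psi(\overline p)\in[i,i+\omega]$ on $V_i$.*
3. *Whp, at least $Ne^{-3\lambda}$ states lie outside the core.*

The core can be explored without exposing any row outside it. Its rows determine $\overline p$ and every $p_n$ on the core. We condition on these rows, and assume that the conclusions of the lemma hold. The remaining rows are independent and have their original laws. Write $f=\psi(\overline p)$ and $f_n=\psi(p_n)$.

A random *cherry* is a new state with two successors, chosen uniformly from $V_0$ and $V_1$. A random *comb* of height $0$ is a cherry. A comb of height $j+1$ has a new root, whose two successors are a cherry and the root of an independent comb of height $j$. All new states receive independent credal sets as in model (C).

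**Lemma 5.6.** *For every $K\ge1$, there is a height $j\le K$ such that a random comb of height $j$ has $p_K\ne\overline p$ at one of its states with probability at least $\exp(-CK^2)$.*

*Proof.* Put $g_n=\omega(\varepsilon/8)^{n-1}$. Let $J_n$ be the closed interval with centre $(1+\varepsilon)/2$ and radius $4\omega-2g_n$.

Consider a cherry $z$ with given successors $a\in V_0$ and $b\in V_1$, and with uniform weight $w=q_z(b)$. Then
$$f(z)=f(a)+\big((1-\varepsilon)w+\varepsilon\big)\big(f(b)-f(a)\big).$$
So $f(z)$ is uniform on an interval of length at most $2$ that contains every $J_n$. Each $f_n(z)$ is also affine in $w$, and is nonconstant by Lemma 5.5(1).

Take a comb of positive height with root $x$, and name its successors so that $f(y)>f(z)$. The optimal row at $x$ has $T^*(x,y)=(1-\varepsilon)q_x(y)+\varepsilon$. Let $\mathcal B_n$ be the event that
$$f(y),f(z)\in J_n,\qquad f(y)-f(z)\ge g_n,\qquad T_n(x,y)\le T^*(x,y)-\varepsilon/2 .$$
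On $\mathcal B_n$ we have $[T_n\overline p](x)<\overline p(x)$, so $p_n\ne\overline p$ at $x$, $y$ or $z$.

Let $\pi_n$ be the largest probability of $\mathcal B_n$ over the heights $1,\dots,n$. At height one, the third condition of $\mathcal B_1$ holds whenever $q_x(y)\le1/2$. Hence $\pi_1\ge c$.

Suppose that a comb satisfies $\mathcal B_n$. Take a fresh cherry $z'$ and reveal its successors. Let $\varphi$ be the affine map with $\varphi(f_n(z'))=f(z')$ for all values of its weight, and put $\xi=\varphi(f_n)-f$. Since $f_n=T_nf_n$ and $f=T^*f$ at $x$,
$$\xi(x)=T_n(x,y)\xi(y)+T_n(x,z)\xi(z)-\big(T^*(x,y)-T_n(x,y)\big)\big(f(y)-f(z)\big).$$
Some $v\in\{x,y,z\}$ therefore has $|\xi(v)|\ge\varepsilon g_n/4=2g_{n+1}$. Note that $f(v)\in J_n$.

Now reveal the weight of $z'$, and suppose that $g_{n+1}<|f(z')-f(v)|<2g_{n+1}$. Then $f(z')\in J_{n+1}$, and
$$\varphi(f_n(z'))-\varphi(f_n(v))=f(z')-f(v)-\xi(v)$$
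has the sign of $-\xi(v)$, whichever side of $f(v)$ the value $f(z')$ lies on. On one of the two sides, $f_n$ and $f$ thus order $v$ and $z'$ in opposite ways. That side is hit with probability at least $g_{n+1}/2$.

In that case, consider a new root with successors $v$ and $z'$. The matrix $T_{n+1}$ gives its contamination to the wrong successor, so the new comb satisfies $\mathcal B_{n+1}$.

For each of the three positions that $v$ can occupy in the old comb, this construction gives, before any conditioning, a random comb of height at most $n+1$. Hence $\pi_{n+1}\ge\pi_ng_{n+1}/6$, and $\pi_K\ge\exp(-CK^2)$. ∎

*Proof of Theorem 5.2.* Let $K=\lfloor c\sqrt{\log N}\rfloor$, and take the height given by Lemma 5.6. Sort the states outside the core by label, and divide them into $K+1$ consecutive blocks of at least $Ne^{-4\lambda}$ states each.

A *trial* starts at an unused state of the top block and exposes rows one at a time, following the shape of the comb. Each exposed state must have exactly one extra edge. For a cherry, the tree edge must end in $V_0$ and the extra edge in $V_1$. For any other state, the two edges must end at distinct unused states of the next lower block. The trial is abandoned if a requirement fails.

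We make $\lceil\sqrt N\rceil$ trials, which use a negligible part of each block. Every required set of endpoints thus has density at least $e^{-5\lambda}$. So each row meets its requirement with conditional probability at least
$$e^{-5\lambda}\cdot Ne^{-5\lambda}\,r(1-r)^{N-1}\ge e^{-12\lambda}.$$

A completed trial exposes at most $2K+1$ rows and produces a random comb. The values on that comb do not depend on edges entering it. Given the past, each trial therefore exhibits $p_K\ne\overline p$ with probability at least
$$\exp\big(-12\lambda(2K+1)-CK^2\big)\ge N^{-1/4},$$
provided that the constant in $K$ is small enough. Whp some trial succeeds, and then $I>K$. ∎

## 6. Conclusions and Future Work

We have shown that undiscounted policy iteration is fast whenever every admissible chain reaches large sets quickly, even if absorption is slow. Sparse random graphs have this property under all admissible matrices at once. This explains why the experiments of [1] are so far from the worst case, and Theorem 5.2 confirms their nonmonotone dependence on density.

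The following questions remain open.

- *The exact order of growth.* Our exponent $C$ is large and has not been optimised. We expect $\sqrt{\log N}$ to be the true order on sparse graphs, but have proved only the lower bound.
- *The sparsest instances.* Theorem 5.1 does not cover $\lambda<(\log\log N)^2$. Constant degrees are treated only in the regular model of Theorem 4.3.
- *The position of the peak.* We have not located the density $\lambda^*(N)$ at which the mean iteration count is largest.

## Appendix A. Proofs of Auxiliary Lemmas

*Proof of Lemma 2.2.* Let $T^F$ maximise $\sum_x(p^T-Ft^T)(x)$, and let $w$ be its function $p^{T^F}-Ft^{T^F}$. Let $T'$ be greedy for $w$, with function $w'$. Then
$$w'-w=T'(w'-w)+(\overline Tw-T^Fw).$$
Lemma 2.1 gives $w'\ge w$. Maximality forces $w'=w$, and hence $w=\overline Tw-F$.

By Lemma 2.1, any solution of this equation dominates every $p^T-Ft^T$, with equality for a greedy $T$. So it equals $w_F$. Finally, (1) follows by evaluating $T^F$ at cost $F'$ and $T^{F'}$ at cost $F$. ∎

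The remaining proofs use $\lambda/(2N)\le r\le\lambda/N$ and three facts about a uniform point $q$ of the simplex on $n=n_x$ coordinates.

First, a given coordinate exceeds $1/2$ with probability $2^{1-n}$. Hence
$$\mathbb P(x\text{ is not diffuse}\mid E_x)\le n^22^{1-n}\le14(2/3)^n.\tag{7}$$

Second, a sum of $k<n$ coordinates is distributed as the $k$-th smallest of $n-1$ uniform variables. It is therefore below $u$ with probability at most $(enu/k)^k$. For $k=|E_x\cap S|\ge1$, a union bound over at most $n$ samples gives
$$\mathbb P\Big(\ell_x(S)<\frac{(1-\varepsilon)k^2}{20n^2}\ \Big|\ E_x\Big)\le n\Big(\frac{ek}{20n}\Big)^k\le\min\{1/2,\ ne^{-k}\}.\tag{8}$$

Third, if $\operatorname{osc}_xf>0$, then every interval $J$ satisfies
$$\mathbb P(q\cdot f\in J)\le n|J|/\operatorname{osc}_xf.\tag{9}$$
To see this, condition on all coordinates except one maximiser and one minimiser of $f$. If these two have total mass $s$, then $q\cdot f$ is uniform on an interval of length $s\operatorname{osc}_xf$. Moreover, $\mathbb E[1/s]=n-1$.

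*Proof of Lemma 5.3.* **Part 1.** By (7), a state $x$ is not diffuse and has an edge to $y$ with probability at most
$$14e^{-\lambda/4}\big(r+\mathbb P(\text{the tree edge of }x\text{ ends at }y)\big).$$
The sum of these bounds over $y$ is at most $\zeta=14(\lambda+1)e^{-\lambda/4}=o(1)$. Among nondiffuse states, the expected number of paths with $j$ states is thus at most $N\zeta^{j-1}$. The expected number of cycles of length $j$ is at most $\zeta^j$, because every cycle contains an extra edge. This proves condition (a).

For condition (b), fix $U$ with $|U|=s\le\alpha N$. Put $\chi=N/(\lambda s)$ and $\xi=\chi^{1/(10R)}\ge\lambda^2$. The probability that $U$ violates (b) is at most $\mathbb E[\chi^{e(U)-s}\xi^{-b(U)}]$, which factorises over the rows in $U$. By (7) and $rs\chi\le1$, the factor of row $x$ is at most
$$e\,\big(\xi^{-1}+14e^{-\lambda/4}\big)\big(\chi^{-1}+\min\{1,s/(x-1)\}\big).$$
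The last bracket sums over $x$ to at most $s(\lambda+1+\log(N/s))$. Summing over $U$, and using $s!\ge(s/e)^s$, gives at most
$$\Big[e^2\big(\xi^{-1}+14e^{-\lambda/4}\big)\big(\lambda+1+\log(N/s)\big)\Big]^s .$$
The expression in square brackets is $o(1)$, uniformly in $s$. For the term with $\xi^{-1}$, use $\log(N/s)=\log\lambda+10R\log\xi$ and $R=O(\sqrt\lambda)$. For the other term, use $\lambda\ge L^2$. Summing over $s$ proves (b).

**Part 2.** Fix $S$ and $x$. With probability at least $c\min\{1,\lambda a\}$, the state $x$ has at least $\max\{1,\lambda a/4\}$ extra edges into $S$, and at most $2\lambda$ other extra edges. In that case $k/n\ge\max\{a,1/\lambda\}/24$.

By (8), $x$ has the stated property with probability at least $3c_1\min\{1,\lambda a\}$, for a suitable $c_1$. The rows are independent, so Chernoff's bound shows that $S$ fails with probability at most $\exp(-c\min\{1,\lambda a\}N)$. There are at most $\exp(aN\log(e/a))$ sets of this size. Since $a\le1/L$ and $\log(e/a)=O(L)$, we have $a\log(e/a)=o(\min\{1,\lambda a\})$. A union bound applies.

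**Part 3.** Fix $W$ with $s$ states. Except with probability $e^{-c\lambda}$, a state $x$ has $n_x\le3\lambda$ and at least $c_1\lambda/4$ successors outside $W$. By (8), $\ell_x(\mathcal X\setminus W)$ is below a suitable constant with probability at most $e^{-c\lambda}$.

With $j=\lceil\lambda^{-1/4}s\rceil$, some set of size $s$ fails with probability at most
$$(eN/s)^s(eN/j)^je^{-c\lambda j}\le\exp(-c\lambda^{3/4}s/2).$$
Here we used $\log(1/\alpha)=O(L\log\lambda)=o(\lambda^{3/4})$. Sum over $s\ge1$.

**Part 4.** There are at most $N^3$ sampled coordinates, and each is below $N^{-5}$ with probability at most $N^{-4}$. This gives the bound on the entries.

In the tree, $\mathbb E\sum_x2^{\operatorname{depth}(x)}\le N^2$. So whp every tree path has at most $h=\lceil4\log N\rceil$ states. Condition on such a tree, and fix a source $x$ and a state $z$ whose outgoing edges are deleted.

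Explore from $x$ in rounds. Whenever a state is discovered, its tree ancestors up to $z$ are discovered with it. Each round exposes the extra edges of the *active* states: those discovered in the previous round, other than $1$, $N$ and $z$. Let $a$ count the active states and $u$ the undiscovered ones.

While $u\ge N/3$ and $a\ge1$, the number of new endpoints is binomial with mean at least $\min\{\lambda a,N\}/12$. With probability $1-e^{-c\lambda}$, the next round then has at least $\min\{2a,N/30\}$ active states. Each block of $O(\log N)$ rounds therefore brings $u$ below $N/3$ with probability at least $1/2$. So, with probability $1-N^{-3}$, after $O(\log^2N)$ rounds the exploration has either ended or exposed at least $N/2$ rows.

The first $\lceil N/2\rceil$ exposed rows miss each state independently, with probability at most $e^{-\lambda/4}$. With $j=\lceil N/(2\lambda h)\rceil$, they miss at least $j$ states with probability at most
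$$(2e\lambda he^{-\lambda/4})^j\le e^{-N/(16h)} .$$
Otherwise $ruh\le1/2$, and the expected number of active states halves in each later round. The exploration then ends within $4\log_2N$ further rounds, with probability $1-N^{-3}$.

Each round adds at most $h$ to the distances, so they are $O(\log^3N)$. Take a union bound over $x$ and $z$. ∎

*Proof of Lemma 5.4.* **Part 1.** Put $\kappa=N^{-6D}$. Condition on the graph and on all credal sets except $\mathcal T_y$, and assume that these satisfy Lemma 5.3(4). Let $p^s$ be the optimal value when $y$ is made terminal with payoff $s\in[0,1]$. Then $\overline p=p^{\overline p(y)}$, and $p^s$ is $1$-Lipschitz in $s$.

Since $y$ does not cut off $z$, every $T$ is absorbed from $z$ without visiting $y$ with probability at least $\kappa$. The map $s\mapsto p^s(z)$ is thus $(1-\kappa)$-Lipschitz, and has a fixed point $s_0$. The function $f=p^{s_0}$ does not depend on $\mathcal T_y$.

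With $g=|\overline p(y)-\overline p(z)|$, the Lipschitz bound gives $|\overline p(y)-s_0|\le g/\kappa$. Consequently,
$$\|\overline p-f\|_\infty\le g/\kappa,\qquad\big|[\overline Tf](y)-s_0\big|\le2g/\kappa .$$
The number $[\overline Tf](y)$ is either $(1-\varepsilon)q_y\cdot f$ plus a constant, or the largest of $n_y$ values $q\cdot f$. By (9), it is at distance at least $N^{-5}\operatorname{osc}_yf$ from $s_0$, except with probability $O(N^{-3})$. Then $\operatorname{osc}_yf\le2N^5g/\kappa$, and so $\operatorname{osc}_y\overline p\le Mg$. Take a union bound over $y$ and $z$.

**Part 2.** Let $\gamma=|\overline p(y_0)-\overline p(z_0)|>0$. No state cuts off both $y_0$ and $z_0$. By Part 1 and induction, every state within distance $j$ of $\{y_0,z_0\}$ has a value within $(3M)^j\gamma$ of $\overline p(y_0)$.

Both terminal states are reachable from $\{y_0,z_0\}$, since otherwise $\gamma=0$. They are then within distance $D$. Hence $1\le2(3M)^D\gamma$, which gives $\gamma\ge\gamma_0$ for some $\gamma_0=\exp(-O(\log^9N))$.

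**Part 3.** In model (C), a nonoptimal extreme row loses at least $\varepsilon\gamma_0$.

In model (P), let $q$ be a sample at a state $x$ with $n_x\ge2$. Let $p'$ be the upper hitting probability after deleting $q$; it is independent of $q$. By (9),
$$|q\cdot p'-p'(x)|\ge N^{-4}\operatorname{osc}_xp'$$
except with probability $2N^{-3}$, and there are at most $N^2$ samples. If $q$ is not optimal, then $p'=\overline p$ by the uniqueness in Lemma 2.2, and $\operatorname{osc}_x\overline p\ge\gamma_0$. In both models, the loss exceeds $\delta$. ∎

*Proof of Lemma 5.5.* **Part 1.** Fix the graph. The run uses the starting matrix and finitely many extreme points. As the $q_x$ vary, each of these ranges over an open subset of the transition matrices with the given support.

On that family of matrices, $p^T(a)-p^T(b)$ is a rational function. Almost surely, it therefore vanishes at a matrix of the run only if it vanishes identically. In that case $a$ and $b$ have equal values under every $T\in\mathcal T$, so moving contamination between them changes no value. Both claims follow.

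**Part 2.** We first show that whp no level set $U$ of $\overline p$ has $N/8$ states or more. By Lemma 5.4(1), each $y\in U\cap\mathcal Y$ either has all its successors in $U$, or cuts off all of $U$. At most one state does the latter, because two states cannot cut off each other.

Whp, every set of $N/9$ states of $\mathcal Y$ has an edge into every set of $N/\sqrt\lambda$ states; the failure probability is at most $4^Ne^{-\sqrt\lambda N/18}$. Hence $|U|\ge N/8$ forces $|U|\ge N-N/\sqrt\lambda$. There are two cases.

- Some $y$ cuts off $U$. Then the subtree of $y$ contains $U$. That subtree lies inside the subtree of state $2$ or is disjoint from it, and the latter has a size uniform on $\{1,\dots,N-2\}$. This case thus has probability $O(\lambda^{-1/2})$.
- No state cuts off $U$. Then $U$ is closed under taking successors, so it contains $1$ and none of its states reaches $N$. But in a random digraph whose mean degree tends to infinity, a given vertex is whp reachable from all but $o(N)$ vertices [17]. This case also has probability $o(1)$.

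Consequently, $cN^2$ pairs in $O$ have distinct values. By Lemma 5.4(2), there is a scale $s$ such that $cN^2/\log^{10}N$ of their differences lie in $[s,2s)$.

Divide the real line into cells of length $\omega s/2$. Such pairs link each cell to only a bounded number of cells. Since $ij\le\min\{i,j\}(i+j)$, some two linked cells each contain the values of at least $cN/\log^{10}N$ states of $O$. Their left endpoints are at least $s/2$ apart. Let $\psi$ send these endpoints to $0$ and $1$.

**Part 3.** The expected number of tree edges that end above $N/2$ is $(1-\log2+o(1))N/2$. So whp at least $N/4$ states of $\mathcal Y$ above $N/2$ have no incoming tree edge. Each of them independently has no incoming extra edge, with probability at least $e^{-2\lambda}$. Such states lie outside the core, and Chernoff's bound completes the proof. ∎
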